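\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\regret}{\mathrm{regret}}

\title{A Degree-Free Feige Inequality and Batch Ensembles of Planners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch ensemble explores by splitting its data and trusting the most optimistic part. In bandits this works because a slightly shrunk average of nonnegative samples falls below their mean with constant probability, which is Feige's inequality. We prove that the same holds for the value of an entire policy and, more generally, for every multi-sample U-statistic with a nonnegative kernel and one argument per sample. The probability is an absolute constant, independent of the degree, and only a first moment is needed. As a consequence, an ensemble of black-box planners that report nothing but a policy and its predicted value has variance-dependent regret in general episodic problems, including MDPs. We also determine, up to logarithmic factors, how many planners are needed in the worst case.
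\end{abstract}

\section{Introduction}
In an episodic decision problem, an agent repeatedly runs a policy whose loss depends on samples from several unknown distributions. In a bandit these distributions are the arms, and in a Markov Decision Process (MDP) they are the transitions. The agent sees only the samples that its policy draws, so it has to explore. The standard way to do so is to plan against confidence sets or bonuses that are designed for the problem at hand.

Cassel, Levy and Mansour \cite{CLM} showed that bandits need no such design. They split the samples of each arm into batches, shrink each batch average slightly, and take the minimum. The method rests on one fact: each batch is optimistic with constant probability. They proved this for Bernoulli and symmetric losses and conjectured an extension to bounded ones. They also suggested a route to MDPs, in which every batch plans by itself and the agent follows the batch that predicts the smallest loss.

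For a single mean, the required fact is Feige's inequality \cite{Feige}, as Cassel and Rosenberg \cite{CR} observed. For a policy it is a different problem. The estimated value is a polynomial in the empirical distributions, and its degree is the length of an episode. Applying Feige's inequality to $N$ distributions, one after another, gives optimism with probability $e^{-N}$. Moment methods also lose with the degree, and they assume moments that need not exist.

In this work, we show that nothing is lost beyond a constant. The plug-in value of any policy is optimistic with a probability that does not depend on the problem.

\paragraph{Our Contributions.}
Our main result (Theorem~\ref{thm:feige}) extends Feige's inequality from averages of i.i.d.\ variables to nonnegative multilinear forms of any degree in empirical measures of any sizes. It follows from a new deviation bound (Theorem~\ref{thm:tail}): the lower tail of such a form decays rapidly at the scale of its mean absolute deviation, up to a correction of order one over the sample sizes.

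We then settle the proposal of \cite{CLM} in a general episodic model. Let $M$ be the number of unknown distributions that a single policy can reach. With $\tilde O(M)$ batches, the ensemble of planners has variance-dependent regret without knowing any scale or variance, even for unbounded losses (Theorem~\ref{thm:regret}). With fewer than $cM/\log M$ batches, its regret can be linear (Theorem~\ref{thm:lower}).

\paragraph{Related work.}
Feige \cite{Feige} proved his inequality with constant $1/13$. The sharp constant $1/e$ was recently obtained in \cite{Fu,NW}, building on \cite{VT}; see also \cite{Ling}. These results concern sums. For general polynomials, the probability of lying on a given side of the mean is bounded below by constants that depend on the degree (e.g., \cite{AK}). Janson's inequality \cite{Janson} bounds the lower tail of a positive polynomial in independent bits regardless of its degree, but at a second-moment scale. The closest analogues of our inequalities are Gaussian. Kwapie\'n \cite{Kwapien} showed that the median of a convex function of a Gaussian vector is at most its mean, and Paouris and Valettas \cite{PV} bounded its lower tail at a first-moment scale. Both use Ehrhard's inequality, which is unavailable here.

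Taking the extreme of several batch estimates to get a confidence bound is also the principle of HulC \cite{HulC}, which requires control of the median bias. Batching gives asymptotic confidence bounds in stochastic programming \cite{MMW} and in simulation \cite{GL}.

Cassel and Rosenberg \cite{CR} obtain minimax regret in tabular MDPs by taking a quantile of the batches inside every Bellman backup. Their batches share one value function, so the scalar inequality suffices. Our model is essentially semi-bandit stochastic optimization, studied through confidence bounds in \cite{AGNZ,HKS}. Wang et al.\ \cite{Wang} obtain variance-dependent regret by optimizing over a confidence set of models. In linear bandits, ensembles with injected noise need a size that is nearly linear in the dimension \cite{JAS}.

\section{Preliminaries}
\paragraph{Problem setup.}
There are $N$ \emph{sources}. Source $i$ has an unknown distribution $P_i$ on a measurable space $\mathcal X_i$. A \emph{policy} is a known, possibly randomized procedure that adaptively queries sources, each at most once, and receives an independent sample for each query. Along the way it pays nonnegative losses, which are known functions of its coins and of the samples received so far. Let $V^\pi$ and $\sigma_\pi^2$ be the mean and variance of the total loss of $\pi$, and let $p_i^\pi$ be the probability that $\pi$ queries source $i$.

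We are given a class $\Pi$ of policies with finite values, and $\pi_\star\in\Pi$ has the smallest value $V_\star$. In episode $t$ the agent runs some $\pi_t\in\Pi$ and observes the samples it receives. Its regret is
\[
\regret_T=\sum_{t=1}^T (V^{\pi_t}-V_\star).
\]
We write $M=\max_{\pi\in\Pi}|\{i:p_i^\pi>0\}|$ and assume $M\ge1$. A bandit has $M=1$. A finite-horizon MDP has one source for each state, action and step, which returns the loss and the next state. For deterministic Markov policies, $M$ is then at most the number of states times the horizon. The model itself assumes no Markov or additive structure.

\paragraph{Multilinear forms.}
A \emph{nonnegative form} is a function of measures $m=(m_1,\dots,m_N)$ given by
\[
F(m)=\sum_{I\subseteq[N]}\int h_I\,dm_I,\qquad m_I=\bigotimes_{i\in I}m_i,\qquad h_I\ge0,
\]
with $F(P)<\infty$. Every value has this shape, $V^\pi=F^\pi(P)$. Indeed, let $h_I(x_I)$ be the loss, averaged over the coins, that $\pi$ pays while the set of queried sources equals $I$, when each $i\in I$ answers $x_i$.

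\paragraph{Deviation bounds.}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Let $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. We use Pinsker's inequality, the relations $\Hel^2\le\KL\le\chi^2$, the convexity of these divergences, and the elementary bound
\begin{equation}\label{eq:elem}
\min\{|r-1|,(r-1)^2\}\le3(r\log r-r+1),\qquad r\ge0.
\end{equation}
We also use the method of types \cite[Theorem 11.2.1]{CT}. If $\bar P$ is the empirical distribution of $n$ samples from a distribution $P$ on $S$ points, then
\begin{equation}\label{eq:types}
\Pr\big(n\,\KL(\bar P\|P)>x\big)\le(n+1)^Se^{-x}.
\end{equation}

\section{Algorithm and Main Results}
Each batch builds an empirical model from its own samples and solves it as if it were correct. Section~\ref{sec:est} shows that the resulting value is optimistic with constant probability. Section~\ref{sec:alg} turns this into a regret bound.

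\subsection{An Optimistic Value Estimator}\label{sec:est}
Suppose we have $n_i\ge0$ samples $Z_{i,1},\dots,Z_{i,n_i}$ of each source, all independent. Define
\begin{equation}\label{eq:phat}
\hat P_i=\frac1{n_i+1}\sum_{j=1}^{n_i}\delta_{Z_{i,j}}.
\end{equation}
Then $F^\pi(\hat P)$ is the value of $\pi$ in the \emph{empirical model}. There, a query to source $i$ returns each stored sample with probability $1/(n_i+1)$, and otherwise ends the episode at no further loss. The following is our main result.

\begin{theorem}\label{thm:feige}
There is an absolute constant $c_0>0$ such that for all $N$, all distributions $P_i$, all sample sizes $n_i\ge0$ and every nonnegative form $F$,
\[
\Pr\Big(F(\hat P)\le F(P)-\tfrac14\,\E|F(\hat P)-F(P)|\Big)\ge c_0 .
\]
\end{theorem}

For $N=1$ this contains the i.i.d.\ case of Feige's inequality, up to the value of the constant. Some shrinkage is necessary, as a Bernoulli source with mean near $1$ shows. The denominator $n_i+2$ of \cite{CLM} only lowers the estimate, so it is optimistic with probability at least $c_0$ as well.

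Theorem~\ref{thm:feige} gives a finite-sample confidence bound that requires only a first moment. Solve the empirical model on each of $\lceil\log(1/\delta)/c_0\rceil$ independent data sets. Then the smallest optimal value is at most $V_\star$ with probability at least $1-\delta$.

We derive Theorem~\ref{thm:feige} from a bound for the unshrunk estimator (proof in Section~\ref{sec:tail}).

\begin{theorem}\label{thm:tail}
Let $n_i\ge1$, let $\bar P_i=n_i^{-1}\sum_j\delta_{Z_{i,j}}$, and let $U=F(\bar P)$ for a nonnegative form $F$. Put $\theta=\E U=F(P)$ and
\[
\tau(I)=\sum_{i\in I}\frac1{n_i},\qquad s=\sum_I\tau(I)\int h_I\,dP_I,\qquad b=\E|U-\theta|+s.
\]
Then $\Pr(U<\theta-xb)\le Ce^{-c\sqrt x}$ for all $x\ge0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:feige}]
Let $V=F(P)$, $U=F(\hat P)$ and $B=\E|U-V|$, and assume $B>0$. Discard the sources with $n_i=0$ and the kernels that involve them. Then $U$ is the statistic of Theorem~\ref{thm:tail} for the kernels $h'_I=h_I/\prod_{i\in I}(1+1/n_i)$. Let $\theta,s,b$ be its parameters.

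Since $h_I-h'_I\ge\tau(I)h'_I$, we have $s\le V-\theta\le B$, and hence $b\le3B$. Integrating the tail bound gives
\[
\E(V-U)_+^2\le2B^2+2\,\E(\theta-U)_+^2\le CB^2 .
\]
On the other hand, $\E(V-U)\ge0$ implies $\E(V-U)_+\ge B/2$. By the Paley--Zygmund inequality, $\Pr(V-U\ge B/4)\ge1/(16C)$.
\end{proof}

\subsection{The Ensemble of Planners}\label{sec:alg}
Algorithm~\ref{alg} is the distributed rule proposed in \cite{CLM}, applied to the estimator \eqref{eq:phat}. It accesses the problem only through a planner that solves empirical models.

\begin{algorithm}[h]
\caption{Batch Ensemble of Planners}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: number of batches $l$. All batches start empty.
\FOR{episode $t=1,2,\dots$}
\STATE each batch $j\in[l]$ forms $\hat P^{t,j}$ from its own samples as in \eqref{eq:phat}, and reports a policy $\pi_{t,j}\in\arg\min_{\pi\in\Pi}F^\pi(\hat P^{t,j})$ together with its estimated value.
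\STATE run the reported policy $\pi_t$ with the smallest estimated value.
\STATE store the observed samples, sending the $k$-th sample of each source to batch $j\equiv k\pmod l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $S=\max_i|\mathcal X_i|$ and $D=\min\{S,\;M+\log|\Pi|\}$, so only one of $S$ and $|\Pi|$ needs to be finite. Let $V_{\max}=\sup_{\pi\in\Pi}V^\pi$. The next result is proved in Section~\ref{sec:regret}.

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg} with $l\ge(M\log T+\log(3/\delta))/c_0$, and put $\iota=\log(9NlT/\delta)$. With probability at least $1-\delta$,
\[
\regret_T\le C\iota\sqrt{lDN\sum_{t:\,V^{\pi_t}>V_\star}\sigma_{\pi_t}^2}\;+\;C\iota^2\,lDN\,V_{\max}.
\]
\end{theorem}

\paragraph{Dependence on the problem.}
The bound involves neither the range of the losses nor the variance of the optimal policy. The length of an episode enters only through the size parameters $N$, $M$ and $D$. For bandits, we recover the variance-dependent $\sqrt T$ rate with the largest variance of a suboptimal arm. We do not claim that the dependence on the size parameters is optimal. In tabular MDPs with bounded losses it is worse than that of \cite{CR}, whose algorithm aggregates the batches inside the planner.

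\section{Beyond Logarithmically Many Batches}
Theorem~\ref{thm:feige} concerns fixed sample sizes, whereas the algorithm chooses them adaptively. Theorem~\ref{thm:regret} pays for this with the factor $M$ in the number of batches. We show that this factor is necessary, even though bandits need only logarithmically many batches.

\begin{theorem}\label{thm:lower}
For all $l\ge1$ and $M\ge Cl\log(2l)$, there is a problem with $N=2M$, $S=2$, $V_{\max}\le3$ and $\sup_\pi\sigma_\pi^2\le Cl$ on which the following holds with probability at least $1/2$. Algorithm~\ref{alg} with $l$ batches has $\regret_T\ge T/250$ for every $T$.
\end{theorem}

The construction makes the algorithm stop sampling a source after an early large loss, and keep sampling it otherwise. This biases all batches upward.

\begin{proof}
Let $p=1/(10^7l)$ and $\epsilon=1/20000$. For each $i\in[M]$ there is a source $X_i\sim\mathrm{Ber}(p)$ and a deterministic source $R_i$. The policies are as follows.
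\begin{itemize}
\item The \emph{safe} policy pays $1$ and queries nothing.
\item $\pi_\star$ pays $0.956$, queries $X_i$ for a uniformly random $i$, and pays $0.04X_i/p$.
\item $A_i$ queries $X_i$, pays $2.1(1-X_i)$, and then queries $R_i$.
\item $B_i$ pays $0.75$. With probability $\epsilon$ it then queries $R_i$ and pays $0.4/\epsilon$. In either case it ends by querying $X_i$.
\end{itemize}
Here $V_\star=0.996$ and all other values are at least $1$. It therefore suffices to show that $\pi_\star$ is never played.

The \emph{index} of a policy is its smallest estimated value over the batches, and the algorithm plays a policy of least index. A batch with $n$ samples of $X_i$, of which $z$ are zeros, values $A_i$ at $2.1z/(n+1)$. A batch with $k$ samples of $R_i$ values $B_i$ at $0.75+0.4k/(k+1)$. So the index of $B_i$ lies in $[0.75,0.95]$ until $R_i$ has $2l$ samples, and exceeds $1$ afterwards.

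Draw the samples of $X_i$ and the coins of $B_i$ in advance. Let $k_i$ be the number of coins up to the $l$-th success. Let $n_{ij}\ge2$ be the number of samples, among the first $l+k_i$ samples of $X_i$, that go to batch $j$. We define two disjoint events, and describe the order in which $A_i$ and $B_i$ are played on each, as long as $\pi_\star$ is not played.
\begin{itemize}
\item $E_{ij}$: among the first $3l$ samples of $X_i$, only the $j$-th equals $1$. The index of $A_i$ is at most $0.7$ until batch $j$ has three samples. So $A_i$ is played $2l+j$ times.
\item $E'_{ij}$: among the first $l+k_i$ samples, exactly one equals $1$, it goes to batch $j$, and it is not one of the first two samples of that batch. Then $A_i$ is played $l$ times at index $0$. Next, $B_i$ is played $k_i$ times, during which the index of $A_i$ stays at least $1.05$.
\end{itemize}
Call $i$ \emph{clean} if one of these events holds for some $j$. For a clean $i$, one of $A_i,B_i$ has index at most $0.95$ until the described sequence is complete. After that, both have index above $1$, so neither is played again. At that point the estimate of $\E X_i/p$ in batch $j$ is at least
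\[
W_{ij}=\frac{\ind\{E_{ij}\}}{4p}+\frac{\ind\{E'_{ij}\}}{p(n_{ij}+1)}\in[0,1/p].
\]
By Markov's inequality, $\Pr(k_i\le200l)\le200\epsilon=0.01$. Also $n_{ij}+1\ge k_i/l$ and $p\,\E[l+k_i]\le0.003$. Therefore
\[
\E W_{ij}=\frac{(1-p)^{3l-1}}4+\E\Big[\frac{n_{ij}-2}{n_{ij}+1}(1-p)^{l+k_i-1}\Big]\ge0.249+(1-0.01-0.015-0.003)>1.2 .
\]
For each $j$, the $W_{ij}$ are independent over $i$. By Chernoff's bound, $M^{-1}\sum_iW_{ij}>1.1$ for all $j$ with probability at least $1-le^{-Mp/240}\ge1/2$.

On this event, suppose $\pi_\star$ has not yet been played. If some clean sequence is incomplete, then some policy has index at most $0.95$, while $\pi_\star$ has index at least $0.956$. Otherwise, the index of $\pi_\star$ exceeds $0.956+0.04\cdot1.1=1$, which is the index of the safe policy. In both cases $\pi_\star$ is not played.
\end{proof}

\paragraph{Open questions.}
The instance above uses one source in several loss functions, so the number of batches needed in tabular MDPs remains open. We have not computed $c_0$, and do not know whether $\Pr(F(\hat P)\le F(P))\ge1/e$ always holds. Finally, repeated queries to one distribution fit our model by treating each repetition as a separate source. Our proof does not cover pooling their samples.

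\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}
We couple a sample $X$ conditioned on the lower tail with a typical sample $Y$, one coordinate at a time, in the spirit of Marton \cite{Marton}. Moving a small fraction of the coordinates from $Y$ to $X$ gives a sample $Z$ that is still nearly typical. If $U$ were convex along this path, then $U(X)$ could not be far below $\theta$. Convexity fails only through terms of $U$ that meet the moved coordinates twice. Sections~\ref{sec:two} and~\ref{sec:mixed} bound the total weight of such terms in terms of $b$, and Section~\ref{sec:interp} completes the argument.

We may assume that each $\mathcal X_i$ is finite and that $P_i$ has full support. Indeed, replace the kernels by their conditional expectations on products of finite partitions. This preserves nonnegativity, $\theta$ and $s$, and approximates $U$ arbitrarily well in $L^1$. The tail bound then passes to the limit.

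\subsection{Channels and the planted measure}
A \emph{slot} is a pair $u=(i,j)$ with $j\le n_i$. Slots are ordered lexicographically, the slots of source $i$ form \emph{block} $i$, and $P_u=P_i$. Let $\mu=\bigotimes_uP_u$. A \emph{selection} $J$ is a set of slots with at most one in each block, and $I(J)$ is its set of blocks. Then
\[
U(z)=\sum_Jw_J(z),\qquad w_J(z)=\frac{h_{I(J)}(z_J)}{\prod_{i\in I(J)}n_i}\ge0 .
\]

A \emph{channel} reads a sample $Z$ slot by slot. At slot $u$ it outputs a symbol $O_u\sim K_u(Z_u,\cdot)$ from a finite set, where the kernel $K_u$ is determined by $O_{<u}$. The symbols $\Pr$ and $\E$ refer to the input $Z\sim\mu$. The \emph{planted} (size-biased) measure of the channel is
\[
\M[\Phi]=\E\sum_Jw_J(Z)\,\Phi(J,Z,O).
\]
It has total mass $\theta$ and can be generated as follows. Choose $(I,y_I)$ with weight $h_I(y_I)P_I(y_I)$. Plant each $y_i$ in an independent, uniformly random slot of block $i$. Fill the other slots with independent samples, and run the channel. Conditional expectations under $\M$ always include conditioning on $(I,y_I)$. We write $\tau=\tau(I)$, so that $\M[\tau]=s\le b$.

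A \emph{score} is a sequence $d_u\in[0,1]$, with $d_u$ determined by $O_{\le u}$. Put
\[
\bar d_u=\E[d_u\mid O_{<u}],\qquad v_u=\E[d_u^2\mid O_{<u}],\qquad\lambda_i=\E\Big[\sum_jd_{(i,j)}^2\Bigm|O_{<(i,1)}\Big],\qquad W=\sum_u(d_u-\bar d_u).
\]
The score is \emph{normalized} if every possible output sequence satisfies
\[
\sum_ud_u^2\le1,\qquad\sum_uv_u\le1,\qquad\sum_i\lambda_i\le1,\qquad|W|\le1 .
\]
The partial sums of $W$ are its conditional expectations, so they then lie in $[-1,1]$ as well. The \emph{lagged} score is $d^-_{(i,j)}=d_{(i,j-1)}$, with $d^-_{(i,1)}=0$. For any sequence $x_u$, we write $x_J=\sum_{u\in J}x_u$. A superscript such as ${<}u$ or ${>}i$ restricts this sum to the slots before $u$, or to the blocks after $i$.

Let $\mathcal H_i$ record $(I,y_I)$ and everything generated in the first $i$ blocks. For a normalized score and $i\ge0$,
\begin{equation}\label{eq:pred}
\M\big[(x_J^{>i})^2\mid\mathcal H_i\big]\le\tau\qquad\text{for }x=\bar d\text{ and }x=d^- .
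\end{equation}
To see this, let $u_k$ be the planted slot of block $k\in I$. By Cauchy--Schwarz, $(x_J^{>i})^2\le\tau\sum_{k\in I,k>i}n_kx_{u_k}^2$. Now $x_u$ is determined by $O_{<u}$, and the slots of block $k$ before $u_k$ are unplanted. Hence
\[
\M[n_kx_{u_k}^2\mid\mathcal H_{k-1}]=\sum_j\E[x_{(k,j)}^2\mid O_{<(k,1)}]\le\lambda_k,
\]
and $\sum_k\lambda_k\le1$ gives \eqref{eq:pred}.

Any score can be normalized by stopping and scaling.

\begin{lemma}\label{lem:stop}
Let $a_u$ be a score, let $\Lambda\ge1$, and put $\omega=1/(20\sqrt\Lambda)$. There are $\chi_u\in\{0,1\}$, determined by $O_{<u}$, such that $d_u=\omega\chi_ua_u$ is normalized and
\[
\Pr\Big(\sum_u\E[a_u^2\mid O_{<u}]\le\Lambda\text{ and }\chi_u=0\text{ for some }u\Big)\le0.01 .
\]
\end{lemma}
\begin{proof}
First set $\chi_u=0$ from the first slot at which the running sum of $\E[a_u^2\mid O_{<u}]$ exceeds $\Lambda$. The resulting score $a'$ has $\E\sum_u(a'_u)^2\le\Lambda$. Next set $\chi_u=0$ from the start of the first block at which the running sum of the $\lambda_i$ of $a'$ exceeds $300\Lambda$. Also set $\chi_u=0$ after the first slot at which the running sum of $(a'_u)^2$, or the square of the running sum of $a'_u-\E[a'_u\mid O_{<u}]$, exceeds $300\Lambda$.

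By Markov's and Doob's inequalities, each of the last three rules applies with probability at most $1/300$. Stopping only decreases the $\lambda_i$, and each running sum overshoots by at most $1$. So $d$ is normalized.
\end{proof}

\subsection{A second-order bound}\label{sec:two}
\begin{lemma}\label{lem:two}
Every normalized score satisfies $\M[d_J^2]\le Cb$.
\end{lemma}
\begin{proof}
For $k\in\{0,1,2\}$, let $\gamma_u^k=\exp(-kd_u-(2-k)d_u^-)$. Given $(Z,O)$, form a sample $Z^k$ independently across slots: keep $Z_u$ with probability $\gamma_u^k$, and otherwise replace it by a fresh sample from $P_u$. We will take a second difference in $k$.

\emph{The samples $Z^k$ have bounded density.}
Change measure by
\[
R=\prod_u\frac{e^{kd_u}}{\E[e^{kd_u}\mid O_{<u}]}.
\]
The product $e^{kd_u}\gamma_u^k=e^{-(2-k)d_u^-}$ is determined by $O_{<u}$. So under the new measure, given the past and given that $Z_u$ is kept, its law is $P_u$. A replacement also has law $P_u$. Hence $Z^k\sim\mu$ under the new measure. From $e^{kd}\le1+kd+5d^2$ we get $\log R\ge kW-5\sum_uv_u\ge-7$. Thus the original law of $Z^k$ is at most $e^7\mu$, and
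\begin{equation}\label{eq:dens}
|\E U(Z^k)-\theta|\le e^7b .
\end{equation}

\emph{Their fresh parts nearly agree.}
By multilinearity, $\E[U(Z^k)\mid Z,O]=F(m^k)$, where
\[
m_i^k=\frac1{n_i}\sum_j\gamma^k_{(i,j)}\delta_{Z_{i,j}}+\phi_i^kP_i,\qquad\phi_i^k=\frac1{n_i}\sum_j(1-\gamma^k_{(i,j)}).
\]
Within a block, the sums of $d$ and of $d^-$ differ by at most $1$. Moreover, $x-x^2/2\le1-e^{-x}\le x$, and the squares of the exponents in $\gamma^k$ sum to at most $4$. So for every $k$,
\[
2\sum_jd_{(i,j)}-4\le n_i\phi_i^k\le2\sum_jd_{(i,j)} .
\]
Let $\tilde m_i^k$ be $m_i^k$ with $\phi_i^k$ replaced by $\phi_i=\min_k\phi_i^k$. By telescoping,
\[
0\le m_I^k-\tilde m_I^k\le\sum_{i\in I}\frac4{n_i}\,P_i\otimes m^k_{I\setminus\{i\}} .
\]
The measure $\E\,m^k_{I\setminus\{i\}}$ is the joint law of one random entry of $Z^k$ from each of these blocks, so it is at most $e^7P_{I\setminus\{i\}}$. Hence $0\le\E F(m^k)-\E F(\tilde m^k)\le4e^7s$. Together with \eqref{eq:dens}, this gives
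\[
\E\big[F(\tilde m^0)-2F(\tilde m^1)+F(\tilde m^2)\big]\le Cb .
\]

\emph{The second difference is a sum of squares.}
Expand $F(\tilde m^k)$ by choosing, in each block of $I$, either one atom or the part $\phi_iP_i$. A term whose atoms form the selection $J$ equals $e^{-kd_J-(2-k)d_J^-}$ times a nonnegative coefficient that does not depend on $k$. Its second difference is this coefficient times $(e^{-d_J^-}-e^{-d_J})^2$. Keeping only the terms that use no $\phi_iP_i$, we obtain
\[
\M\big[(e^{-d_J^-}-e^{-d_J})^2\big]\le Cb .
\]
Since $\min\{d_J,1\}\le2|e^{-d_J^-}-e^{-d_J}|+2d_J^-$, it follows from \eqref{eq:pred} that $\M[\min\{d_J,1\}^2]\le Cb$.

\emph{Removing the truncation.}
Under $\M$, the increments of $W$ at unplanted slots have conditional mean zero. Thus $\M[d_J^{>i}-\bar d_J^{>i}\mid\mathcal H_i]\le2$, and \eqref{eq:pred} gives $\M[d_J^{>i}\mid\mathcal H_i]\le2+\sqrt\tau$. Applying this twice to
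\[
(d_J^{>i})^2\le2\sum_{k\in I,k>i}d_{u_k}(1+d_J^{>k})
\]
yields $\M[(d_J^{>i})^2\mid\mathcal H_i]\le C(1+\tau)$. We use this at the first block where the running sum of $d_J$ reaches $1$, at which point that sum is at most $2$. We get
\[
\M\big[d_J^2\ind\{d_J\ge1\}\big]\le C\,\M\big[(1+\tau)\ind\{d_J\ge1\}\big]\le Cb.\qedhere
\]
\end{proof}

\subsection{Planted points that the channel misreads}\label{sec:mixed}
A channel may react to a planted point as if it were a different point, and this can change all later scores. The next lemma controls this effect.

\begin{lemma}\label{lem:mixed}
Let $d$ be a normalized score. Let $q_u(z,z')=q_u(z',z)\in[0,1]$ be determined by $O_{<u}$ and satisfy
\begin{equation}\label{eq:q1}
\beta_u(z):=\sum_{z'}q_u(z,z')P_u(z')\le\E[d_u\mid O_{<u},Z_u=z]+\bar d_u .
\end{equation}
Let $D_u$ be events determined by $(O_{\le u},Z_u)$ such that, for some $\kappa\ge1$ and all $z,o$,
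\begin{equation}\label{eq:q2}
\Pr(D_u,\,O_u=o\mid O_{<u},Z_u=z)\le\kappa\sum_{z'}q_u(z,z')P_u(z')K_u(z',o).
\end{equation}
Then $\M\big[\ind\{D_u\text{ holds for some }u\in J\}\min\{1,d_J+\bar d_J\}\big]\le C\kappa b$.
\end{lemma}
\begin{proof}
Write $\beta_u=\beta_u(Z_u)$. Nonnegative adapted variables $A_k$ with conditional means $\bar A_k$ satisfy
\[
\E\Big(\sum_k\bar A_k\Big)^2\le2\,\E\sum_kA_k\sum_{k'\le k}\bar A_{k'}\le2\,\E\Big[\sum_kA_k\sum_k\bar A_k\Big],
\]
and hence $\E(\sum_k\bar A_k)^2\le4\,\E(\sum_kA_k)^2$. Apply this under $\M$, given $J$, to the scores of the planted slots. By \eqref{eq:q1}, \eqref{eq:pred} and Lemma~\ref{lem:two}, we get $\M[\beta_J^2]\le Cb$. By Cauchy--Schwarz, also
\begin{equation}\label{eq:beta}
\M\big[\beta_J(d_J+\bar d_J+\sqrt\tau)\big]\le Cb .
\end{equation}

Distinguishing the cases $\beta_J>1/2$ and $\beta_J\le1/2$, we see that the integrand in the lemma is at most
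\[
4\beta_J^2+\sum_{u\in J}\ind\{D_u\}\big(d_J^{<u}+\bar d_J^{\le u}+\bar d_J^{>u}\big)+2\Psi,\qquad\Psi=\sum_{u\in J}\ind\{D_u\}\,d_J^{\ge u}\prod_{u'\in J\setminus\{u\}}(1-\beta_{u'}).
\]
Consider the middle sum. By \eqref{eq:q2}, $D_u$ has conditional probability at most $\kappa\beta_u$. The quantity $d_J^{<u}+\bar d_J^{\le u}$ is known before slot $u$. By \eqref{eq:pred}, $\bar d_J^{>u}$ has conditional mean at most $\sqrt\tau$ at the end of the block of $u$. So by \eqref{eq:beta}, the middle sum contributes at most $C\kappa b$. It remains to bound $\M[\Psi]$.

Let $K'$ be the channel that first \emph{moves} its input $z$ to $z'$ with probability $q_u(z,z')P_u(z')$, and then applies $K_u$. It makes no move with probability $1-\beta_u(z)$. Since $q_u$ is symmetric, the move preserves $P_u$. Hence the two channels have the same conditional output law at every unplanted slot. In particular, $d$ is a normalized score for $K'$, with the same $\bar d$.

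Let $\M'$ be the planted measure of $K'$, and let $\rho$ be the first planted slot at which a move occurs. Sums that start at $\rho$ are zero if there is no such slot. Fix $J$, the planted values, an output sequence and $u\in J$. By \eqref{eq:q2}, the weight that $\ind\{D_u\}\prod_{u'\ne u}(1-\beta_{u'})$ gives to this output under $\M$ is at most $\kappa$ times the $\M'$-weight of producing it with a move at $u$ and at no other planted slot. Therefore
\begin{equation}\label{eq:psi}
\M[\Psi]\le\kappa\,\M'[d_J^{\ge\rho}].
\end{equation}

Next, since $\E W=0$ and $|W|\le1$,
\[
\M[d_J-\bar d_J]=\M[W]=\E[(U-\theta)W]\in[-b,b],
\]
and the same holds for $\M'$. We couple the two planted runs. Generate the run of $K$, toss a coin of bias $\beta_u$ at each planted slot, and let $\rho$ be the first success. The run of $K'$ has the same $J$, the same planted values and the same outputs before $\rho$. It makes a move at $\rho$ and then continues independently.

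The two runs share $d_J^{<\rho}$ and $\bar d_J^{\le\rho}$. Given the run of $K$, the slot $\rho$ exists with probability at most $\beta_J$. Subtracting the two identities and using \eqref{eq:pred} for $K'$, we obtain
\[
\M'[d_J^{\ge\rho}]\le2b+\M[\beta_Jd_J]+\M'[\bar d_J^{>\rho}]\le2b+\M\big[\beta_J(d_J+\sqrt\tau)\big]\le Cb .
\]
With \eqref{eq:psi}, this proves the lemma.
\end{proof}

\subsection{Interpolating towards the lower tail}\label{sec:interp}
Fix $\Delta>0$ with $p=\mu(U<\theta-\Delta)>0$. Put $L=\log(e/p)$, $\Lambda=C_1L$ and $\eta=1/\Lambda$, where $C_1$ is a large absolute constant. It suffices to prove that $\Delta\le C\Lambda^2b$.

\paragraph{Three coupled samples.}
Let $X\sim\mu(\cdot\mid U<\theta-\Delta)$, and let $r_uP_u$ be the conditional law of $X_u$ given $X_{<u}$. By the chain rule, the divergences $H_u=\KL(r_uP_u\|P_u)$ have expected sum $\log(1/p)\le L$. We omit the index $u$ from $r$ and $P$ when it is clear.

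Given the past, draw $(Y_u,X_u)=(y,x)$ with probability
\begin{equation}\label{eq:couple}
\begin{cases}(r(x)-r(y))_+\,P(x)P(y),&x\ne y,\\[2pt] P(x)\sum_{x'}\min\{r(x),r(x')\}P(x'),&x=y.\end{cases}
\end{equation}
The marginals are $P$ and $rP$. So $Y\sim\mu$, and we always have $r(Y_u)\le r(X_u)$.

Let $G_u=\{x:|r(x)-1|\le1/4\}$ if $\sum_x|r(x)-1|P(x)\le1/4$, and let $G_u=\emptyset$ otherwise. Call slot $u$ \emph{ordinary} if $X_u,Y_u\in G_u$, and \emph{flagged} otherwise. Let $O_u$ consist of $X_u$ and this label. At an ordinary slot, set $Z_u=X_u$ with probability $\eta$, independently of everything else. In all other cases, set $Z_u=Y_u$. Denote the law of this process by $\Q$.

By \eqref{eq:couple}, the conditional law of $Z_u$ given the past is $g_uP_u$, where
\[
g_u=1+\eta f_u\in[1/2,3/2],\qquad f_u(z)=\ind\{z\in G_u\}\sum_{y\in G_u}(r(z)-r(y))P(y).
\]
Define a channel by $K_u(z,o)=\Q(O_u=o\mid O_{<u},Z_u=z)$. From now on, $\Pr$, $\E$ and $\M$ refer to this channel with input $Z\sim\mu$. As laws of $(Z,O)$,
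\begin{equation}\label{eq:ratio}
\frac{d\Q}{d\Pr}=\prod_ug_u(Z_u).
\end{equation}

\paragraph{A good event.}
At an ordinary slot, put $a_u=|r(X_u)-1|$ and $\zeta_u=f_u(X_u)$. At a flagged slot, put $a_u=\zeta_u=1$. On $G_u$, the function $f_u$ is nondecreasing in $r$. Hence $\log g_u(Z_u)\le\eta\zeta_u$ at every slot.

Let $\varepsilon_u=\sum_{y\in G_u}|r(y)-1|P(y)$. By \eqref{eq:elem} and Pinsker's inequality,
\begin{equation}\label{eq:ent}
\sum_{x\notin G_u}(1+r(x))P(x)+\sum_{x\in G_u}(r(x)-1)^2P(x)+\varepsilon_u^2\le CH_u .
\end{equation}
In particular, slot $u$ is flagged with conditional probability at most $CH_u$. For $z\in G_u$, we have $|f_u(z)|\le|r(z)-1|+\varepsilon_u$ and $f_u(z)\le r(z)-1+CH_u$. Moreover,
\[
\sum_{x\in G_u}(r(x)-1)r(x)P(x)=\sum_{x\in G_u}(r(x)-1)^2P(x)-\sum_{x\notin G_u}(r(x)-1)P(x)\le CH_u .
\]
It follows that each of
\[
\E_\Q[\zeta_u\mid O_{<u}],\qquad\E_\Q[\zeta_u^2\mid O_{<u}],\qquad\E_\Q[a_u^2\mid O_{<u}],\qquad\sum_zf_u(z)^2P(z)
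\]
is at most $CH_u$. Since $g_u\ge1/2$, so is $\E[a_u^2\mid O_{<u}]$. Summing over the slots gives
\[
\E_\Q\Big(\sum_u\zeta_u\Big)_+\le CL,\qquad\E_\Q\sum_u\E[a_u^2\mid O_{<u}]\le CL,\qquad\KL(\Q\,\|\Pr)\le C\eta^2L,
\]
where the divergence is between laws of $(Z,O)$ and the constants do not depend on $C_1$.

Choose $C_1$ so large that the two sums each exceed $\Lambda$ with $\Q$-probability at most $0.01$, and that the two laws are within $0.01$ in total variation. Apply Lemma~\ref{lem:stop} to $a$ to get a normalized score $d_u=\omega\chi_ua_u$. The event
\[
\mathcal G=\Big\{\sum_u\zeta_u\le\Lambda\text{ and }\chi_u=1\text{ for all }u\Big\}
\]
is determined by $O$. By the above and \eqref{eq:ratio},
\begin{equation}\label{eq:good}
\Q(\mathcal G)\ge0.96,\qquad\text{and}\qquad d\Q/d\Pr\le e\ \text{ on }\mathcal G .
\end{equation}

\paragraph{Approximate convexity.}
Condition on $O$ under $\Q$. Then $X$ is known. The pairs $(Y_u,Z_u)$ are independent across slots, because each step depends on the past only through $O_{<u}$. For an ordinary slot, let $\alpha_u=\Q(Y_u\ne X_u\mid O)$. Define $\Phi(J,Z,O)=1$ if $J$ contains a flagged slot, and otherwise
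\[
\Phi(J,Z,O)=\ind\{Z_u\ne X_u\text{ for some }u\in J\}\min\{1,\alpha_J\}.
\]
We claim that
\begin{equation}\label{eq:convex}
\E_\Q[U(Z)\mid O]\le\eta\,U(X)+(1-\eta)\,\E_\Q[U(Y)\mid O]+\E_\Q\Big[\sum_Jw_J(Z)\Phi(J,Z,O)\Bigm|O\Big].
\end{equation}
Since $w_J\ge0$, it is enough to compare the coefficients of $w_J(z)$ for each $J$ and $z_J$. If $J$ contains a flagged slot, there is nothing to prove. Otherwise, let $B=\{u\in J:z_u\ne X_u\}$.

If $B=\emptyset$, the required inequality is
\[
\prod_{u\in J}\big(1-(1-\eta)\alpha_u\big)\le\eta+(1-\eta)\prod_{u\in J}(1-\alpha_u),
\]
which holds because $x\mapsto\prod_u(1-x\alpha_u)$ is convex on $[0,1]$. If $B\ne\emptyset$, then $\Q(Z_u=z_u\mid O)=(1-\eta)\Q(Y_u=z_u\mid O)$ for each $u\in B$. Hence
\[
(1-\eta)\,\Q(Y_J=z_J\mid O)\ge\Q(Z_J=z_J\mid O)\prod_{u\in J\setminus B}(1-\alpha_u)\ge\Q(Z_J=z_J\mid O)\big(1-\min\{1,\alpha_J\}\big).
\]
This proves \eqref{eq:convex}.

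Now integrate \eqref{eq:convex} over $\mathcal G$. Using $U(X)<\theta-\Delta$, $Y\sim\mu$ and \eqref{eq:good}, we get
\begin{equation}\label{eq:almost}
0.96\,\eta\Delta\le(e+1)b+e\,\M[\ind_{\mathcal G}\Phi].
\end{equation}

\paragraph{The error term.}
For $x\in G_u$, the diagonal weight in \eqref{eq:couple} is at least $P(x)/2$, because $\min\{r,r'\}\ge1-(1-r)_+-(1-r')_+$. The total weight of the pairs $(y,x)$ with $y\in G_u\setminus\{x\}$ is at most $P(x)(|r(x)-1|+\varepsilon_u)$. Therefore
\begin{equation}\label{eq:stay}
\alpha_u\le2(a_u+\varepsilon_u),\qquad K_u\big(x,(x,\text{ordinary})\big)\ge1/3\quad\text{for }x\in G_u .
\end{equation}
The second bound gives $\E[d_u\mid O_{<u},Z_u=z]\ge\omega\chi_u|r(z)-1|/3$ for $z\in G_u$, and so $\bar d_u\ge\omega\chi_u\varepsilon_u/3$. Thus \eqref{eq:q1} holds for
\[
q_u(z,z')=\tfrac13\,\omega\chi_u\,|r(z)-r(z')|\,\ind\{z,z'\in G_u\}.
\]

Let $D_u$ be the event that $\chi_u=1$, slot $u$ is ordinary, and $Z_u\ne X_u$. This event requires $Z_u,X_u\in G_u$. For $z,x\in G_u$,
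\[
\Pr\big(D_u,\,O_u=(x,\text{ordinary})\mid O_{<u},Z_u=z\big)=\chi_u\frac{(1-\eta)(r(x)-r(z))_+P(x)}{g_u(z)}\le\frac6\omega\,q_u(z,x)P(x).
\]
By \eqref{eq:stay}, condition \eqref{eq:q2} holds with $\kappa=18/\omega$.

On $\mathcal G$, a flagged slot has $d_u=\omega$, and an ordinary slot has $\alpha_u\le(6/\omega)(d_u+\bar d_u)$. So
\[
\ind_{\mathcal G}\Phi\le\frac{d_J^2}{\omega^2}+\frac6\omega\,\ind\{D_u\text{ holds for some }u\in J\}\min\{1,d_J+\bar d_J\}.
\]
Lemmas~\ref{lem:two} and~\ref{lem:mixed} give $\M[\ind_{\mathcal G}\Phi]\le Cb/\omega^2\le C\Lambda b$. Substituting into \eqref{eq:almost} yields $\Delta\le C\Lambda^2b$, which proves Theorem~\ref{thm:tail}. \qed

\section{Proof of Theorem \ref{thm:regret}}\label{sec:regret}
Theorem~\ref{thm:feige} supplies optimism, and we also need to know that no batch is too optimistic. The next lemma combines two known ideas: subadditivity of the Hellinger distance \cite{Jayram,FHQR}, and a variance-sensitive change of measure (cf.\ \cite{Wang}). We include a proof that covers unbounded losses.

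\begin{lemma}\label{lem:sim}
Run $\pi$ in a modified model in which a query may also end the episode. Suppose that, given any past, the answer to a query of source $i$ has a law within $\Hel^2$-distance $x_i$ of $P_i$. Let $\bar x=\sum_ip_i^\pi x_i$. Then the expected loss $V'$ in this model satisfies
\[
V^\pi-V'\le2\sigma_\pi\sqrt{10\bar x}+10V^\pi\bar x .
\]
\end{lemma}
\begin{proof}
Let $f$ and $f'$ be the densities of the episode in the true and modified models. Let $R_k$ be the square root of the likelihood ratio after $k$ queries. In the true model, $R_k^2$ is a supermartingale, and a query to source $i$ lowers the conditional mean of $R_k$ by at most $R_{k-1}x_i/2$.

Let $R$ be the final value of this process when it is stopped upon exceeding $2$. Then $1-\E R\le\bar x$ and $\E R^2\le1$, so $\E(R-1)^2\le2\bar x$. The unstopped final value is at least $R\ind\{R\le2\}\ge R-2(R-1)^2$. Hence $\int\sqrt{ff'}\ge1-5\bar x$, that is, $\Hel^2(f,f')\le10\bar x$.

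Finally, the total loss $\ell\ge0$ satisfies the pointwise bound
\[
(\ell-V^\pi)(f-f')\le2(\ell-V^\pi)\sqrt f\big(\sqrt f-\sqrt{f'}\big)+V^\pi\big(\sqrt f-\sqrt{f'}\big)^2 .
\]
Integrate and apply Cauchy--Schwarz.
\end{proof}

Draw the sample sequence of every source in advance. Let $n_{t,i}\le T-1$ be the number of samples of source $i$ observed before episode $t$. Almost surely, an estimate $F^\pi(\hat P)$ depends only on the at most $M$ sources with $p_i^\pi>0$. So each policy has at most $T^M$ relevant vectors of counts. We define three good events, each of probability at least $1-\delta/3$.

\paragraph{Optimism.}
For a fixed vector of counts, the batches are independent. By Theorem~\ref{thm:feige}, all of them overestimate $V_\star$ with probability at most $e^{-c_0l}\le\delta/(3T^M)$. By a union bound, the batch $j_t$ followed in episode $t$ satisfies, for all $t\le T$,
\begin{equation}\label{eq:opt}
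F^{\pi_t}(\hat P^{t,j_t})\le\min_jF^{\pi_\star}(\hat P^{t,j})\le V_\star .
\end{equation}

\paragraph{Concentration.}
We show that for all policies, all batches and all batch sizes $n_i\le T-1$,
\begin{equation}\label{eq:conc}
V^\pi-F^\pi(\hat P)\le C\sigma_\pi\sqrt{D\iota y}+CV^\pi D\iota y,\qquad y=\sum_i\frac{p_i^\pi}{n_i+1}.
\end{equation}

Suppose first that $D=S$. By \eqref{eq:types} and a union bound, $n_i\KL(\bar P_i\|P_i)\le CS\iota$ for all sources, batches and sizes. By convexity, the empirical model satisfies Lemma~\ref{lem:sim} with $x_i=(CS\iota+2)/(n_i+1)$. This gives \eqref{eq:conc}.

Now suppose that $D=M+\log|\Pi|$. Fix a policy, a batch and its sizes, and let $\mu$ be the law of its data. Put $p=\delta/(3l|\Pi|T^M)$. Suppose that the event $A=\{F^\pi(\hat P)\le V^\pi-\Delta\}$ has probability at least $p$. Draw the data from $\nu=(\mu+\mu(\cdot\mid A))/2$, and run one episode in the empirical model. Its expected loss is $\E_\nu F^\pi(\hat P)\le V^\pi-\Delta/2$.

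Under $\nu$, given the data of all other sources, the samples of source $i$ have density at most $2/p$ with respect to $P_i^{n_i}$. By the chain rule and convexity, a uniformly chosen one among them has a law within divergence $\log(2/p)/n_i$ of $P_i$. The same holds given the past of the episode, which depends only on the other sources and on independent randomness. So Lemma~\ref{lem:sim} applies with $x_i=(\log(2/p)+2)/(n_i+1)$, and $\Delta$ is at most the right side of \eqref{eq:conc}. Thus \eqref{eq:conc} fails with probability at most $p$ for this choice, and a union bound finishes the argument.

\paragraph{Counts.}
Fix a source $i$, and let $\xi_t=\ind\{i\text{ is queried in episode }t\}/(n_{t,i}+1)$. Its conditional mean is $\bar\xi_t=p_i^{\pi_t}/(n_{t,i}+1)$, and $\sum_{t\le T}\xi_t\le1+\log T$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(\bar\xi_t/2-\xi_t)$ is a supermartingale. By Markov's inequality and a union bound over the sources,
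\begin{equation}\label{eq:count}
\sum_{t\le T}\sum_i\frac{p_i^{\pi_t}}{n_{t,i}+1}\le2N\iota .
\end{equation}

\paragraph{Conclusion.}
Let $y_t$ be the quantity $y$ of \eqref{eq:conc} for the policy $\pi_t$ and the batch $j_t$. Every batch size satisfies $n_i+1\ge(n_{t,i}+1)/l$, so \eqref{eq:count} gives $\sum_ty_t\le2lN\iota$. By \eqref{eq:opt} and \eqref{eq:conc},
\[
V^{\pi_t}-V_\star\le C\sigma_{\pi_t}\sqrt{D\iota y_t}+CV_{\max}D\iota y_t .
\]
Summing over the episodes with $V^{\pi_t}>V_\star$ and applying Cauchy--Schwarz proves Theorem~\ref{thm:regret}. \qed

\end{document}
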